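# NEARLY SHARP WORST-CASE BOUNDS FOR SHIFTED INCOMPLETE QR PRECONDITIONING OF SPARSE POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a non-Hermitian positive definite matrix with a bounded number of nonzeros in each row and column. For every positive shift, the shifted matrix is shown to have, after reordering, accurate incomplete QR and LU factorizations whose number of entries per unknown is independent of the dimension. With $F$ entries per unknown and a shift of order $\|A\|\ln\ln F/\ln F$, the condition number $\kappa$ is reduced to $O(1+\kappa\ln\ln F/\ln F)$. Conversely, there are explicit matrices, with at most four nonzeros per row and of dimension exponential in $\kappa$, for which no incomplete QR factorization with $F$ entries per unknown brings the condition number below $c\kappa/\ln F$, whatever the ordering, shift or dropping rule. The worst-case gain of incomplete QR preconditioning, and the smallest shift that always admits an accurate factor, are thus determined up to a factor $O(\ln\ln F)$. For incomplete Cholesky factorization the bounds on the gain are squared.

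*Mathematics subject classification:* 65F08, 65F10, 65F50.

*Key words:* Non-Hermitian positive definite matrix, Shift splitting, Incomplete factorization, Condition number, Lower bound.

## 1. Introduction

Write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^n$ and the induced matrix norm, and put $\kappa_2(A)=\|A\|\|A^{-1}\|$. We study preconditioners for the system

$$Ax=b,\qquad A\in\mathbb C^{n\times n}, \tag{1}$$

in which $A$ is *positive definite*, meaning that $H=\frac12(A+A^*)$ is. The graph of $A$ joins $i\ne j$ whenever $a_{ij}\neq0$ or $a_{ji}\ne0$, and its maximum degree is called the *degree* of $A$.

Bai, Yin and Su [4] proposed to precondition (1) in two levels. The matrix $A$ is replaced by $M(\alpha)=\frac12(\alpha I+A)$, and $M(\alpha)$ is replaced by an incomplete LU or QR factorization. A small shift keeps $M(\alpha)$ close to a multiple of $A$, while a large one makes the second level cheap and reliable. They analyzed the first level, tested the second numerically, and left open how to choose $\alpha$ so as to balance convergence against cost. Their problem raises two questions. How small a shift can a given amount of storage support? And could a factorization of the same size, not obtained from a shift, do substantially better?

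Existing guarantees need structure beyond positive definiteness. The classical existence theorems concern M-matrices and H-matrices, or a shift large enough to produce one [15, 14]; a recent rounding error analysis of level-based factorizations is given in [19]. Incomplete orthogonal factorizations [17, 3] apply more widely, but without a bound relating fill to quality. Accurate factors of nearly linear size are known for graph Laplacians [11, 7] and elliptic operators [18]. Entrywise decay estimates for inverses and triangular factors [8, 6, 10] give sparse approximations for banded and similarly localized matrices. On a general graph, however, the number of entries at distance $k$ can grow faster than they decay. In the opposite direction, exact elimination can require quadratic fill [12], and obstructions to sparse preconditioning are known in sparse regression [9]. These results do not determine how much a factor of given size can improve the condition number.

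In this paper we answer both questions for incomplete QR factorization, in the worst case over matrices of bounded degree and up to a doubly logarithmic factor. Let $\mathcal T(F)$ be the set of nonsingular $n\times n$ matrices that have at most $Fn$ nonzeros and are upper triangular in some ordering of the indices. If $P=QR$ with $Q$ unitary, then $\kappa_2(AP^{-1})=\kappa_2(AR^{-1})$. So the best possible guarantee is

$$\mathcal K_d(\kappa,F)=\sup_A\ \inf_{R\in\mathcal T(F)}\kappa_2(AR^{-1}),$$

where $A$ ranges over the positive definite matrices of all dimensions with degree at most $d$ and $\kappa_2(A)\le\kappa$. For $d\ge3$ and $F\ge16$ we prove

$$\frac{c\,\kappa}{\ln F}\ \le\ \mathcal K_d(\kappa,F)\ \le\ C\Big(1+\kappa\,\frac{\ln d\,\ln\ln F}{\ln F}\Big). \tag{2}$$

Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. The upper bound is attained by a two-level shift-splitting preconditioner with a suitable ordering, and it needs neither diagonal dominance nor geometry. The lower bound allows arbitrary orderings, patterns and numerical values. To our knowledge both bounds are new.

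Several tools are borrowed. The pivots are selected by the barrier method of Batson, Spielman and Srivastava [5]. Reordering was used to control triangular parts in [16], and random elimination orders were used in [11]. The lower bound uses Ramanujan graphs [13], a standard vertex splitting (see [21]), and a closure operation of the kind used on expanders in proof complexity [2].

Section 2 constructs and analyzes the two-level preconditioners. Section 3 proves the lower bound. Section 4 deduces (2), the bounds on the shift, and the Hermitian counterpart. Section 5 states what remains open.

## 2. The Two-level Preconditioners

In this section $A$ is positive definite of degree at most $d$, where $d\ge2$, and is scaled so that $\|A\|=1$. We take $0<\alpha\le1$ and $0<\varepsilon\le\frac12$, and write $M=M(\alpha)$. A matrix has *range* $r$ if its $(i,j)$ entry vanishes whenever $i$ and $j$ are at distance greater than $r$ in the graph of $A$. Each of its rows and columns then has at most $d^{r+1}$ nonzeros.

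At any one elimination step, all remaining columns can be approximated simultaneously by sparse vectors. A triangular factorization takes one column from each of $n$ different steps, so the errors may accumulate. The following lemma chooses pivots that prevent this.

**Lemma 2.1.** *Suppose that in each of at most $\nu$ rounds we are given a matrix $Y$ with $\|Y\|\le1$, which may depend on our earlier choices. Let each $Y$ have $D\ge\nu$ rows and between $\nu/2$ and $\nu$ columns. Then one column can be chosen in each round so that the matrix of chosen columns has norm at most $3$.*

*Proof.* Let $X$ be the sum of $yy^*$ over the columns chosen so far, and let $\lambda_1,\dots,\lambda_\nu$ be its $\nu$ largest eigenvalues. Since its rank is at most $\nu$, for $u>\|X\|$ we have

$$\Phi(u,X):=\sum_{l=1}^\nu\frac1{u-\lambda_l}=\operatorname{tr}(uI-X)^{-1}-\frac{D-\nu}{u}.$$

We maintain $\|X\|<u$ and $\Phi(u,X)\le\nu/4$, starting from $X=0$ and $u=4$. In one round put $u'=u+4/\nu$ and $Z=(u'I-X)^{-1}$. Then

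$$\delta:=\Phi(u,X)-\Phi(u',X)\ge\frac4\nu\sum_{l=1}^\nu(u'-\lambda_l)^{-2}.$$

The matrix $YY^*$ is bounded above by an orthogonal projector of rank at most $\nu$. Summing over the columns $y$ of $Y$, Ky Fan's inequality gives

$$\sum_y\Big(\frac{y^*Z^2y}{\delta}+y^*Zy\Big)\le\frac\nu4+\Phi(u',X)<\frac\nu2 .$$

Choose a column whose summand is less than $1$. Then $y^*Zy<1$, so $\|X+yy^*\|<u'$. By the Sherman–Morrison formula,

$$\Phi(u',X+yy^*)=\Phi(u',X)+\frac{y^*Z^2y}{1-y^*Zy}\le\Phi(u,X).$$

After at most $\nu$ rounds, $\|X\|<8$. ∎

**Theorem 2.1. (The existence theorem).** *Let*

$$F=d^{\,C\alpha^{-1}\ln(2\log_2d/(\alpha\varepsilon))} \tag{3}$$

*with a sufficiently large absolute constant $C$. There is a matrix $P$ with*

$$\|P-M\|\le\varepsilon\alpha/2 \tag{4}$$

*of each of the following two forms. In both, the two factors together have at most $Fn$ nonzeros.*

(i) *$P^{-1}=R^{-1}Q^*$, where $R$ is upper triangular in some ordering, and $Q$ and $R$ are within $\varepsilon\alpha/8$ in norm of the exact QR factors $Q_0$ and $R_0$ of $M$ in that ordering.*

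(ii) *$P=LU$, where $L$ and $U$ are lower and upper triangular in some ordering, and $\kappa_2(L),\kappa_2(U)\le C\alpha^{-4}\ln(2n)$.*

*Proof.* Put $a=\alpha/2$. Since $\|M\|\le1$ and $\Re(z^*Mz)\ge a\|z\|^2$, the singular values of $M$ and of all its principal submatrices lie in $[a,1]$. The scaled Chebyshev polynomial $\tau_k$ of degree $k$ satisfies

$$\tau_k(0)=1,\qquad |\tau_k|\le2\Big(\frac{1-a}{1+a}\Big)^k\le2e^{-2ak}\quad\text{on }[a^2,1].$$

We eliminate the indices one at a time. Let $E$ be the set already eliminated, $W$ its complement, and $I_E$, $I_W$ the coordinate projectors. *Phase* $j\ge0$ consists of the steps with $n2^{-j-1}<|W|\le n2^{-j}$. Define

$$k_0=\Big\lceil\frac1{2a}\ln\frac{2500\log_2d}{\varepsilon a^5}\Big\rceil,\qquad k_j=k_0+\Big\lfloor\frac j{4\log_2d}\Big\rfloor,\qquad\theta_j=e^{-2ak_j}.$$

Each value of $k_j$ occurs at most $5\log_2d$ times, and $1-e^{-2a}\ge a$. Hence

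$$\sum_j\theta_j\le\varepsilon a^4/500. \tag{5}$$

Every row and column constructed in phase $j$ will be supported within distance $2k_j+2$ of its pivot. Since $d^{2k_j}\le d^{2k_0}2^{j/2}$, the number of nonzeros is at most

$$2\sum_jn2^{-j}d^{2k_j+3}\le8d^{2k_0+3}n\le Fn.$$

Within phase $j$ we choose the pivots by Lemma 2.1 with $\nu=\lfloor n2^{-j}\rfloor$.

(i) Let $\Pi$ be the orthogonal projector onto the column space of $MI_E$, and put

$$Y=(I-\Pi)MI_W,\qquad\widetilde Y=\tau_{k_j}(MI_EM^*)MI_W .$$

The nonzero eigenvalues of $MI_EM^*$ lie in $[a^2,1]$, so $\|\widetilde Y-Y\|\le2\theta_j$. The matrix $\widetilde Y$ has range $2k_j+1$.

For $i\in W$, let $v_i$ and $\tilde v_i$ be the $i$-th columns of $Y$ and $\widetilde Y$, normalized to unit length. Before normalization the first has norm at least $a$, because it equals $Mz$ for a vector with $z_i=1$. The two norms differ by at most $2\theta_j\le a/2$. Thus the matrix with columns $\tilde v_i-v_i$, $i\in W$, has norm at most $4\theta_j/a+4\theta_j/a^2\le6\theta_j/a^2$.

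If $i$ is the next pivot, then column $i$ of $Q_0$ is $v_i$ and row $i$ of $R_0$ is $v_i^*MI_W$. We take $\tilde v_i$ as column $i$ of $Q$ and $\tilde v_i^*MI_W$ as row $i$ of $R$. The candidate errors

$$y_i=\begin{pmatrix}\tilde v_i-v_i\\ I_WM^*(\tilde v_i-v_i)\end{pmatrix},\qquad i\in W, \tag{6}$$

form a matrix of norm at most $9\theta_j/a^2$. By Lemma 2.1, the errors chosen in phase $j$ form a matrix of norm at most $27\theta_j/a^2$. Summing over the phases and using (5), we get

$$\eta:=\max\{\|Q-Q_0\|,\|R-R_0\|\}\le\varepsilon a/4 .$$

In particular $Q$ and $R$ are nonsingular. Since $R_0=Q_0^*M$,

$$\|P-M\|=\|Q^{-*}(R-Q^*M)\|\le\frac{2\eta}{1-\eta}\le\varepsilon a .$$

(ii) The Schur complement $T=M_{WW}-M_{WE}M_{EE}^{-1}M_{EW}$ has norm at most $2/a$. Each value $y^*Ty$ equals $z^*Mz$ for an extension $z$ of $y$, so $\Re(t_{ii})\ge a$. Let $\widetilde T$ be obtained by replacing $M_{EE}^{-1}$ with

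$$\big(I-\tau_{k_j}(M_{EE}^*M_{EE})\big)M_{EE}^{-1}.$$

Since $\tau_{k_j}(0)=1$, this is a polynomial of degree $2k_j-1$ in $M_{EE}$ and $M_{EE}^*$. Therefore $\widetilde T$ has range $2k_j+1$, and $\|\widetilde T-T\|\le2\theta_j/a$.

If $i$ is the next pivot, the exact LU factors receive the column $t_{ii}^{-1/2}Te_i$ and the row $t_{ii}^{-1/2}e_i^*T$, padded with zeros. We give $L$ and $U$ the column $t_{ii}^{-1/2}\widetilde Te_i$ and the row $t_{ii}^{-1/2}e_i^*\widetilde T$.

Put $s=2a^{-3/2}$. For each $i\in W$ stack four vectors: the exact column and the adjoint of the exact row, divided by $s$, and their two errors, divided by $s\theta_j$. The resulting matrix has norm at most $2$. By Lemma 2.1, the parts of the exact factors produced in phase $j$ have norm at most $6s$, and their errors have norm at most $6s\theta_j$. Expanding the product phase by phase gives

$$\|LU-M\|\le\sum_j108s^2\theta_j=432a^{-3}\sum_j\theta_j\le\varepsilon a .$$

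There are at most $1+\log_2n$ phases, so $\|L\|,\|U\|\le12s\sqrt{1+\log_2n}$. The bounds on the condition numbers follow from $L^{-1}=UP^{-1}$, $U^{-1}=P^{-1}L$ and $\|P^{-1}\|\le2/a$. ∎

The factor $Q$ is stored as a sparse, nearly unitary matrix, as in incomplete Gram–Schmidt methods. The pivot search above is constructive but uses dense computations. A random ordering avoids them, at the price of a fill per unknown that is polylogarithmic in $n$ for fixed $d$, $\alpha$ and $\varepsilon$.

**Theorem 2.2.** *Let $F=d^{\,C\alpha^{-1}\ln(2\ln(n+2)/(\alpha\varepsilon))}$ with $C$ sufficiently large. In a uniformly random ordering, one can compute in $O(Fn)$ arithmetic operations factors $Q$ and $R$ with at most $Fn$ nonzeros that satisfy (4) and part* (i) *of Theorem 2.1 with probability at least $1-1/n$.*

*Proof.* Use the construction in (i) with one degree $k$ throughout, the least for which

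$$\theta=e^{-2ak}\le\frac{\varepsilon a^3}{72\sqrt{\ln(n+2)}}.$$

Each step costs $O(kd^{2k+4})$ operations. Let $Z_t=(9\theta/a^2)^{-2}yy^*$, where $y$ is the vector (6) chosen at step $t$. Then $0\preceq Z_t\preceq I$, and the expectation of $Z_t$ given the earlier steps is at most $I/(n-t+1)$. As in [1], the Golden–Thompson inequality and $e^{Z_t}\preceq I+2Z_t$ give

$$\mathbb E\operatorname{tr}\exp\sum_tZ_t\le2n\prod_{l=1}^n\Big(1+\frac2l\Big)=n(n+1)(n+2).$$

By Markov's inequality, $\|\sum_tZ_t\|\le4\ln(n+2)$ with probability at least $1-1/n$. In that event $\eta\le18\theta a^{-2}\sqrt{\ln(n+2)}\le\varepsilon a/4$. ∎

The fixed accuracy $\varepsilon=\frac12$ suffices however ill-conditioned $A$ is. The second assertion below uses the preconditioner of Vettenburg and Vellekoop [20], which reduces to $(\alpha I+A)^{-1}$ when $P=M$.

**Theorem 2.3. (The convergence theorem).** *If $\|P-M\|\le\alpha/4$, then*

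$$\kappa_2(AP^{-1})\le3\big(1+\alpha\kappa_2(A)\big).$$

*Moreover, with $Z=\alpha^{-1}(I-\frac12AP^{-1})$ and $\mu=\lambda_{\min}(H)$,*

$$\|I-ZA\|^2\le1-\Big(12+\frac\alpha{2\mu}\Big)^{-1}.$$

*Proof.* Positive definiteness gives $\|Ax\|\le2\|Mx\|$, and $\|MA^{-1}\|\le\frac12(1+\alpha\|A^{-1}\|)$. Hence

$$\kappa_2(AM^{-1})\le1+\alpha\kappa_2(A). \tag{7}$$

Since $\|PM^{-1}-I\|\le\frac12$, the first assertion follows.

Put $N=2P-A$, so that $\|N-\alpha I\|\le\alpha/2$ and $(ZA)^{-1}=\alpha A^{-1}+\alpha N^{-1}$. Given $x$, let $y=ZAx$, $v=A^{-1}y$ and $w=\alpha N^{-1}y$. Then $x=\alpha v+w$. The inequality $\|y-w\|\le\frac12\|w\|$ is equivalent to $\|w-\frac43y\|\le\frac23\|y\|$. Thus $\Re(y^*w)\ge\frac23\|y\|^2$ and $\|w\|\le2\|y\|$. It follows that

$$\|x\|^2-\|x-y\|^2\ge2\alpha\mu\|v\|^2+\tfrac13\|y\|^2\ge\frac{(\alpha\|v\|+2\|y\|)^2}{\alpha/(2\mu)+12}\ge\frac{\|x\|^2}{\alpha/(2\mu)+12},$$

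where the middle step is the Cauchy–Schwarz inequality. ∎

Consequently GMRES for $ZAx=Zb$, with any restart length, needs $O(1+\alpha/\mu)$ steps per digit of the preconditioned residual.

## 3. The Lower Bound

We now show that no sparse triangular factor can do much better.

**Theorem 3.1. (The lower bound theorem).** *For infinitely many $n$ there is an explicit skew-symmetric matrix $S\in\{0,\pm1\}^{n\times n}$ of degree $3$ with the following property. If $C/\ln n\le\mu\le1$ and $A=\mu I+S$, then $\kappa_2(A)\le4/\mu$, and*

$$\kappa_2(AR^{-1})\ge\frac c{\mu\ln F}\qquad\text{for all }F\ge2\text{ and all }R\in\mathcal T(F).$$

The proof finds, in any ordering, at least $cn/\ln F$ indices $i$ with the following property: some near-null vector of $A$ equals $1$ at $i$ and vanishes on the rest of the support of row $i$ of $R$. If $R$ were a very good preconditioner, most of these pivots would be small. A determinant estimate shows that too few pivots can be small.

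Fix a prime $q\equiv1\pmod4$ with $q>10^7$, and put $\Delta=q+1$. Constants depending on $q$ are absolute. By [13], for infinitely many $m$ there is an explicit connected bipartite $\Delta$-regular graph on $m$ vertices with girth at least $\log_qm$, whose adjacency matrix $G$ has all its eigenvalues other than $\pm\Delta$ in $[-2\sqrt q,2\sqrt q]$. Denote its vertex set by $V$.

We reduce the degree to $3$. List the neighbors of $v\in V$ as $v^1,\dots,v^\Delta$. Replace $v$ by *copy nodes* $(v,k)$, $1\le k\le\Delta$, and *link nodes* $[v,k]$, $1\le k<\Delta$. This gives $n=(2\Delta-1)m$ nodes. The *partner* of $(v,k)$ is the node $(u,l)$ with $u=v^k$ and $v=u^l$. Define a symmetric matrix $J$ by

$$(Jy)[v,k]=y(v,k+1)-y(v,k),$$
$$(Jy)(v,k)=y(\text{partner of }(v,k))-y[v,k]+y[v,k-1],$$

where $y[v,0]=y[v,\Delta]=0$.

The graph of $J$ is bipartite: put the copy nodes of $v$ on the side of $v$ and its link nodes on the other side. Obtain $S$ by changing the signs of the rows of $J$ on one side. Then $S^T=-S$, $\|S\|\le3$ and

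$$A^*A=\mu^2I+J^2 .$$

In particular $1\le\|A\|\le4$ and $\kappa_2(A)\le4/\mu$.

Define $\Lambda,\iota:\mathbb C^V\to\mathbb C^n$ by

$$(\Lambda x)(v,k)=x(v),\qquad(\Lambda x)[v,k]=\sum_{l\le k}x(v^l),\qquad\iota e_v=e_{(v,\Delta)}.$$

Then $\|\Lambda\|\le C$, the map $\iota$ is an isometry, and substitution shows that

$$J\Lambda=\iota G. \tag{8}$$

Put $\ell=\lceil1/\mu\rceil$ and $B=\mu^2I+G^2$. The constant in the hypothesis $\mu\ge C/\ln n$ is chosen so that the girth is at least $12\ell$. Every ball of radius $4\ell+1$ in $V$ then induces a tree.

**Lemma 3.1.** *We have $\operatorname{tr}B^{-1}\le Cn/\mu$. Moreover, for any ordering of the nodes and any $0<\gamma\le1$, at most $\gamma n$ pivots of $A^*A$ are smaller than $c\gamma$.*

*Proof.* Let $\mu\le t\le1$, $l=\lceil1/t\rceil$ and $v\in V$. Let $s_k$ be the normalized indicator vector of the sphere of radius $k$ about $v$. Then $Gs_1=\sqrt\Delta\,s_0+\sqrt q\,s_2$, and $Gs_k=\sqrt q(s_{k-1}+s_{k+1})$ for $2\le k<2l$. Hence

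$$g=\Delta^{-1/2}\sum_{k=0}^{l-1}(-1)^k\Big(1-\frac kl\Big)s_{2k+1}\quad\text{satisfies}\quad Gg=e_v+\frac{\sqrt{q/\Delta}}l\sum_{k=1}^l(-1)^{k-1}s_{2k}.$$

It follows that $|x(v)|\le l^{1/2}\|Gx\|+l^{-1/2}\|x\|$ for all $x$, and so

$$|x(v)|^2\le Ct^{-1}x^*(t^2I+G^2)x. \tag{9}$$

For $t=\mu$ this says $(B^{-1})_{vv}\le C/\mu$, which proves the first assertion.

Given $y\in\mathbb C^n$, apply (9) to $x=\iota^Ty$. We have $\|x\|\le\|y\|$, and $Gx=\Lambda^TJy$ by (8). By the definition of $J$, each copy value $y(v,k)$ is within $\Delta\|Jy\|$ of $x(v)$. Each link value is within $\Delta\|Jy\|$ of a sum of at most $\Delta$ copy values. Hence there is an absolute constant $C_1\ge1$ such that, for every node $i$,

$$|y_i|^2\le C_1t^{-1}y^*(t^2I+J^2)y. \tag{10}$$

The pivots of $t^2I+J^2$ are

$$p_i(t)=\min\{y^*(t^2I+J^2)y:\ y_i=1,\ y_j=0\text{ for all }j\text{ later than }i\}.$$

They increase with $t$, and $p_i(t)\ge t/C_1$ by (10). Their product is the determinant, so (10) also gives

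$$\sum_i\ln\frac{p_i(t)}{p_i(\mu)}=\int_\mu^t2s\operatorname{tr}(s^2I+J^2)^{-1}\,ds\le2C_1tn .$$

All terms on the left are nonnegative. Thus at most $2C_1tn$ indices have $p_i(\mu)<t/(eC_1)$. This also holds for $t<\mu$, when there are no such indices. Take $t=\gamma/(2C_1)$. ∎

Next we describe sets that a near-null vector can avoid. Fix an integer $r\ge1$ and put $\beta=1/(400r)$. Let $G_k$ be the matrix counting non-backtracking walks of length $k$, and let

$$\Omega=\sum_{k=1}^rq^{-k}G_k .$$

For $X\subseteq V$, call a vertex *heavy* if it has at least $q/2$ neighbors in $X$. Let $X^+$ be the set of heavy vertices, and put $h_X=\mathbf 1_X+\sqrt q\,\mathbf 1_{X^+}$. We say that $X$ *threatens* a vertex $u$ if

(a) $(\Omega h_X)(u)>1/12$, or

(b) some neighbor of $u$ has at most $\sqrt q+1$ neighbors outside $X$.

A set is *closed* if it threatens no vertex outside itself. Both conditions persist when $X$ grows. Therefore, adding threatened vertices one at a time produces the smallest closed set $\operatorname{cl}(X)$ containing $X$.

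**Lemma 3.2.** *If $|Y|\le2\beta m$, then $\|h_Y\|_1\le2|Y|$. If $|X|\le\beta m$, then $|\operatorname{cl}(X)|\le2|X|$.*

*Proof.* The unit eigenvectors of $G$ for $\pm\Delta$ have entries $\pm m^{-1/2}$. Call the projection of a vector onto their span its *trivial part*.

Let $|Y|\le2\beta m$. The trivial part of $G\mathbf 1_Y$ has entries of modulus at most $2\Delta|Y|/m\le q/4$, and the remainder has squared norm at most $4q|Y|$. Hence

$$|Y^+|\le64|Y|/q,\qquad\|h_Y\|_1\le2|Y|,\qquad\|h_Y\|\le9|Y|^{1/2}. \tag{11}$$

We have $G_1=G$, $G_2=G^2-\Delta I$, and $G_{k+1}=GG_k-qG_{k-1}$ for $k\ge2$. Thus

$$G_k=q^{k/2}\big(U_k-q^{-1}U_{k-2}\big)\big(G/(2\sqrt q)\big),$$

where the $U_k$ are the Chebyshev polynomials of the second kind and $U_{-1}=0$. On vectors with zero trivial part, $\Omega$ therefore has norm at most $\sum_k2kq^{-k/2}\le4q^{-1/2}$. The row sums of $G_k$ are $\Delta q^{k-1}$, so $\|\Omega\|\le2r$.

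Consequently, the trivial part of $\Omega h_Y$ has entries of modulus at most $4r\|h_Y\|_1/m\le16r\beta<1/24$. The remainder has norm at most $36(|Y|/q)^{1/2}$. So at most $864^2|Y|/q$ vertices satisfy (a) for $Y$.

The empty set is closed. Suppose that $X$ is nonempty and that, by adding threatened vertices, we reach a set $Y$ of size $2|X|$. A vertex added by rule (a) still satisfies (a) for $Y$. Charge a vertex added by rule (b) to the neighbor named in that rule. That neighbor belongs to $Y^+$ and is charged at most $\sqrt q+1$ times. Hence

$$\frac{|Y|}2\le\frac{864^2+64(\sqrt q+1)}q\,|Y|,$$

which is false for $q>10^7$. ∎

When $2r\le\ell$, the girth bound gives $m\ge q^{8r}$, and hence $q^r\le\beta m$. Lemma 3.2 then applies to all sets of size at most $q^r$.

**Lemma 3.3.** *Let $2r\le\ell$, and let $O\subseteq V$ be closed with $|O|\le q^r/24$. Let $u_+,u_-\notin O$ be distinct neighbors of a vertex $o$. Then there is a vector $x$ with $x(u_\pm)=\pm1$ that vanishes on $O$ and at the other neighbors of $o$, and satisfies*

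$$\|Bx\|\le C\mu^{3/2},\qquad\|Gx\|_\infty\le C\mu q^{-\ell/2}.$$

*Proof.* Regard the ball of radius $4\ell+1$ about $o$ as a rooted tree. We define a function $f$ supported at odd depths. At depth $1$ it is $e_{u_+}-e_{u_-}$.

Suppose that $u$ has odd depth and $w$ is a child of $u$. Let $j_w$ be the number of children of $w$ outside $O$. If $u\notin O$, then $j_w>\sqrt q$, because $O$ is closed. In that case give each of these $j_w$ children the value $-f(u)/j_w$. All other values are zero.

Let $f_k$ be the restriction of $f$ to depth $2k+1$, for $0\le k\le2\ell$. Then $f$ vanishes on $O$, and $\|f_k\|_\infty\le q^{-k/2}$.

*Step 1: $\|f_k\|^2\le4$.* For $u\notin O$ of odd depth, put $\mathcal E_0(u)=1$ and, as long as the descendants involved lie in the ball,

$$\mathcal E_k(u)=\sum_wj_w^{-2}\sum_{v\notin O}\mathcal E_{k-1}(v). \tag{12}$$

Here $w$ runs over the $q$ children of $u$, and $v$ over the children of $w$. Then $\|f_k\|^2=\mathcal E_k(u_+)+\mathcal E_k(u_-)$.

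Let $\phi(u)$ be the sum of $q^{-\operatorname{dist}(u,v)}h_O(v)$ over the proper descendants $v$ of $u$ in the ball. For $u\notin O$, closedness and Lemma 3.2 give

$$\phi(u)\le(\Omega h_O)(u)+q^{-r}\|h_O\|_1\le\tfrac16 .$$

We prove by induction on $k$ that $\mathcal E_k(u)\le1+6\phi(u)\le2$. For $k\ge1$, write $\phi(u)=\sum_w\phi_w$, where

$$\phi_w=q^{-1}h_O(w)+q^{-2}\sum_{v\text{ child of }w}\big(h_O(v)+\phi(v)\big).$$

It suffices to bound the term of $w$ in (12) by $1/q+6\phi_w$. If $w$ is heavy, that term is at most $2/j_w\le2q^{-1/2}\le2\phi_w$. Otherwise $j=j_w>q/2$, and the term is at most

$$q^{-2}\sum_{v\notin O}\big(1+6\phi(v)\big)+2j\,(j^{-2}-q^{-2})\le\frac1q+\frac6{q^2}\Big(\sum_{v\notin O}\phi(v)+q-j\Big)\le\frac1q+6\phi_w .$$

The last step holds because $q-j$ children of $w$ lie in $O$.

*Step 2: the action of $G$.* For $0\le k<2\ell$, let $g_k$ be supported at depth $2k+2$, with $g_k(w)=f(\text{parent of }w)$. Put $g_{-1}=0$. Let $z_k$ be supported at depth $2k+3$, with $z_k(v)=f(v)+q^{-1}f(\text{grandparent of }v)$. By construction,

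$$Gf_k=g_k-g_{k-1},\qquad Gg_k=q\,(f_k-f_{k+1}+z_k).$$

Consider a vertex $w$ of depth $2k+2$ with parent $u$. On the children of $w$, the vector $z_k$ vanishes unless $f(u)\ne0$ and one of those children lies in $O$. In the remaining case its squared norm there is $f(u)^2(1/j_w-1/q)\le q^{-k}$. There are at most $|O|$ such vertices $w$ in total, so

$$\sum_{k\ge\ell}\|z_k\|^2\le|O|q^{-\ell}\le q^{-\ell/2}\le1/\ell. \tag{13}$$

*Step 3: the cutoff.* Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put

$$x=\sum_{0\le k<2\ell}\chi(k/\ell)f_k,\qquad\delta_k=\chi(k/\ell)-\chi((k+1)/\ell).$$

Then $\delta_k=0$ unless $\ell\le k<2\ell$. Also $|\delta_k|\le C/\ell$ and $|\delta_k-\delta_{k-1}|\le C/\ell^2$. Summation by parts gives

$$Gx=\sum_k\delta_kg_k,\qquad G^2x=q\sum_k(\delta_k-\delta_{k-1})f_k+q\sum_k\delta_kz_k .$$

Within each sum the terms have disjoint supports. The first identity yields the bound on $\|Gx\|_\infty$. Step 1 and (13) yield $\|x\|^2\le8\ell$ and $\|G^2x\|\le C\ell^{-3/2}$. Since $1/\mu\le\ell\le2/\mu$, we obtain $\|Bx\|\le C\mu^{3/2}$. ∎

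*Proof of Theorem 3.1.* Let $R=(r_{ij})\in\mathcal T(F)$, and fix an ordering in which $R$ is upper triangular. Put $K=\kappa_2(AR^{-1})$, and scale $R$ so that

$$\|Ay\|\le\|Ry\|\le K\|Ay\|\qquad\text{for all }y. \tag{14}$$

Let $r$ be the least positive integer with $q^r\ge48\cdot3200\,\Delta^3rF$. Then $r\le C\ln F$, so it suffices to prove $K\ge c/(\mu r)$. If $2r>\ell$, this follows from $K\ge1$. Assume therefore that $2r\le\ell$, and put

$$\gamma=\frac\beta{8\Delta^2}=\frac1{3200\Delta^2r}.$$

Define the *shadow* of a node by $\pi((v,k))=\{v\}$ and $\pi([v,k])=\{v^1,\dots,v^\Delta\}$. The shadow of a set of nodes is the union of their shadows. A set $O\subseteq V$ *covers* $(v,k)$ if $v\in O$. It covers $[v,k]$ if it contains $\{v^1,\dots,v^k\}$ or $\{v^{k+1},\dots,v^\Delta\}$.

Visit the nodes from last to first, maintaining a closed set $O$ that is initially empty. If the current node $i$ is not covered, call it *free*, record the current set as $O_i$, and replace $O$ by $\operatorname{cl}(O\cup\pi(i))$.

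At the end all nodes are covered, so $O=V$. The final set is also the closure of the shadow of the free nodes. By Lemma 3.2, that shadow has more than $\beta m$ elements. Hence there are more than $\beta m/\Delta\ge4\gamma n$ free nodes.

At most $\gamma n$ rows of $R$ have more than $F/\gamma$ nonzeros. Furthermore, $|r_{ii}|^2$ is the minimum of $\|Ry\|^2$ over vectors with $y_i=1$ that vanish at all later nodes. By (14), it is at least the corresponding pivot of $A^*A$. Lemma 3.1 therefore leaves a set $\mathcal I$ of at least $2\gamma n$ free nodes $i$ such that row $i$ has at most $F/\gamma$ nonzeros and

$$|r_{ii}|^2\ge c\gamma. \tag{15}$$

Fix $i\in\mathcal I$, and let $\mathcal N$ be the off-diagonal support of row $i$. The nodes in $\mathcal N$ are later than $i$, so $O_i$ covers them. The closed set

$$O'=\operatorname{cl}\big(O_i\cap\pi(\mathcal N)\big)\subseteq O_i$$

also covers $\mathcal N$, and it does not cover $i$. Since $|\pi(\mathcal N)|\le\Delta F/\gamma\le q^r/48$, Lemma 3.2 gives $|O'|\le q^r/24$.

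We apply Lemma 3.3 to $O'$, with $o$ and $u_\pm$ chosen as follows.

- If $i=(v,k)$, take $u_+=v$ and any neighbor $o$ of $v$. By closedness, $o$ has another neighbor $u_-\notin O'$.
- If $i=[v,k]$, take $o=v$, and choose $u_+\in\{v^1,\dots,v^k\}$ and $u_-\in\{v^{k+1},\dots,v^\Delta\}$ outside $O'$.

In both cases the resulting vector $x$ has $(\Lambda x)_i=1$.

Let $\xi$ be the restriction of $\Lambda x$ to $\mathcal N$. Since $x$ vanishes on $O'$ and $O'$ covers $\mathcal N$, each entry of $\xi$ is zero or an entry of $Gx$. As $|\mathcal N|\le q^\ell$, it follows that $\|\xi\|\le C\mu$.

The vector $\Lambda x-\xi$ equals $1$ at $i$ and vanishes on $\mathcal N$. Hence

$$r_{ii}=e_i^*R(\Lambda x-\xi)=(e_i^*R\Lambda B^{-1})(Bx)-e_i^*R\xi .$$

Using $\|Bx\|\le C\mu^{3/2}$ and $\|R\|\le4K$, we obtain

$$|r_{ii}|^2\le C\mu^3\|e_i^*R\Lambda B^{-1}\|^2+CK^2\mu^2. \tag{16}$$

Finally, (8) shows that $\|A\Lambda z\|^2=\mu^2\|\Lambda z\|^2+\|Gz\|^2\le Cz^*Bz$ for all $z$. By (14) and Lemma 3.1, in the Frobenius norm,

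$$\|R\Lambda B^{-1}\|_{\mathrm{Fro}}^2\le CK^2\operatorname{tr}B^{-1}\le CK^2n/\mu .$$

Summing (16) over $\mathcal I$ and using (15) gives $c\gamma^2n\le CK^2\mu^2n$. Thus $K\ge c\gamma/\mu\ge c/(\mu r)$. ∎

In particular, taking $\mu=C/\ln n$ gives matrices with at most four nonzeros per row and condition number $O(\ln n)$ for which any factor achieving a fixed condition number $K$ has at least $n^{1+c/K}$ nonzeros, once $n$ is large.

## 4. The Best Shift

The bound (7) improves as the shift decreases. We therefore look for the smallest shift at which the second level can always be made accurate within the available storage. Let $\alpha_d(F)$ be the infimum of the numbers $\alpha>0$ such that, for every positive definite $A$ of degree at most $d$, some $R\in\mathcal T(F)$ satisfies

$$\kappa_2\big((\alpha\|A\|I+A)R^{-1}\big)\le3. \tag{17}$$

**Theorem 4.1. (The shift–fill theorem).** *Let $d\ge3$, $F\ge16$ and $\kappa\ge1$, and put $\omega=\ln d\,\ln\ln F/\ln F$. Then*

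$$\frac c{\ln F}\le\alpha_d(F)\le C\omega\qquad\text{and}\qquad\frac{c\,\kappa}{\ln F}\le\mathcal K_d(\kappa,F)\le C(1+\kappa\omega).$$

*Proof.* For the upper bounds, scale $A$ so that $\|A\|=1$ and take $\alpha=C_0\omega$, where $C_0\ge1$ is a large absolute constant. If $\alpha>1$, then $R=I$ gives both bounds.

Otherwise apply Theorem 2.1(i) with $\varepsilon=\frac12$. Since $\alpha\ge\ln d/\ln F$, we have

$$\ln(4\alpha^{-1}\log_2d)\le\ln(4\log_2F)\le3\ln\ln F .$$

So the exponent in (3) is at most $\ln F/\ln d$ when $C_0$ is large enough, and $R\in\mathcal T(F)$. From $\|RR_0^{-1}-I\|\le\frac18$ we get $\kappa_2(MR^{-1})\le\frac97$. This proves (17). Together with (7), it gives $\kappa_2(AR^{-1})\le\frac97(1+\alpha\kappa)$.

The lower bound on $\mathcal K_d$ is trivial for $\kappa<4$. For $\kappa\ge4$ it is Theorem 3.1 with $\mu=4/\kappa$ and $n$ large.

For the lower bound on $\alpha_d(F)$, it suffices to consider a number $\alpha\le\frac15$ for which (17) can always be achieved. Take $A=\alpha I+S$ with $n$ large. The shifted matrix is $\mu I+S$ with $\alpha\le\mu\le5\alpha$. Theorem 3.1 then gives $3\ge c/(5\alpha\ln F)$. ∎

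The same arguments apply to incomplete Cholesky factorization.

**Theorem 4.2.** *Let $d\ge6$, and let $F$, $\kappa$ and $\omega$ be as in Theorem 4.1. Then*

$$\frac{c\,\kappa}{(\ln F)^2}\le\sup_A\ \inf_{R\in\mathcal T(F)}\kappa_2(R^{-*}AR^{-1})\le C(1+\kappa\omega^2),$$

*where $A$ ranges over the Hermitian positive definite matrices of all dimensions with degree at most $d$ and $\kappa_2(A)\le\kappa$.*

*Proof.* For the lower bound we may assume $\kappa\ge16$. Put $\mu=4/\sqrt\kappa$ and $A=(\mu I+S)^*(\mu I+S)=\mu^2I+J^2$. This matrix has degree at most $6$ and condition number at most $\kappa$. Since $\kappa_2(R^{-*}AR^{-1})=\kappa_2((\mu I+S)R^{-1})^2$, Theorem 3.1 applies.

For the upper bound, let $\|A\|=1$ and $\alpha=C_0\omega$. Again $R=I$ suffices if $\alpha>1$. Otherwise run the construction of Theorem 2.1(i), with $\varepsilon=\frac12$, on

$$M=\big(\tfrac12(\alpha^2I+A)\big)^{1/2}.$$

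The error estimates there use only the fact that the singular values of $M$ lie in $[\alpha/2,1]$. Although $M$ need not be sparse, each row of $R$ is a multiple of a row of $M\tau_k(MI_EM)MI_W$. This matrix has range $k+1$, because $M(MI_EM)^lM=M^2(I_EM^2)^l$. Hence $R\in\mathcal T(F)$, and $\kappa_2(R^{-*}AR^{-1})\le(\frac97)^2(1+\alpha^2\kappa)$. ∎

## 5. Conclusions

For positive definite matrices of bounded degree, every positive shift admits accurate incomplete QR and LU factorizations of linear size after reordering. For incomplete QR factorization with $F$ entries per unknown, the smallest shift that always works is $\|A\|/\ln F$, and the best guaranteed reduction of a large condition number is by the factor $\ln F$, both up to a factor $O(\ln\ln F)$. In this worst-case sense, no modification of the matrix improves substantially on the plain shift. The gain also grows far more slowly than the storage, so any guarantee of a gain proportional to the fill must use structure beyond sparsity and positive definiteness.

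Several questions remain open. We have not removed the factor $\ln\ln F$. The lower bound concerns condition numbers rather than Krylov iteration counts, and it does not cover LU preconditioners with two unrelated triangular factors. Its examples are expanders of dimension exponential in the condition number, and its constants are far from practical. It therefore does not determine the best shift for a particular discretized differential equation.
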